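# Nearly equal weights can make the limiting and marginal derivatives of the analytic center solution exponentially large

Claude

*Autonomous unpublished manuscript*

## Abstract

Holder and Caron proved that the limiting and marginal derivatives of the analytic center solution of a linear program are bounded over all normalized weights. We study how far such a bound can exceed the unweighted derivatives. We give programs with \(m\) equations and matrix entries in \(\{0,1,2\}\) whose unweighted derivatives have all components in \([-1,1]\) for every admissible right-hand side. At one right-hand side, raising \(m\) of the weights by one percent makes both derivatives exponential in \(m\).

We then locate the transition exactly. Suppose the unweighted marginal derivative, with the rows of the matrix orthonormalized, has norm at most \(K>1\) for all right-hand sides. The worst case over weights of ratio at most \(\kappa\) is bounded independently of the dimension if \(\kappa<(K+1)/(K-1)\), is linear in \(m\) at equality, and is exponential in \(m\) beyond it. If the bound \(K\) is assumed at only one regular right-hand side, no such threshold exists. In that setting, for \(K\ge3\) and weights that are at least \(1/2\) and within Euclidean distance \(\beta\) of the unit weights, the worst case is \(\exp(\Theta(K^2\beta^2))\) up to a factor \(O(K)\).

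*Keywords:* Analytic center; Weighted central path; Scaled projections; Sensitivity analysis

## 1. Introduction

We study the pair of linear programs
\[
\text{(LP)}\quad \min\{cx: Ax=b,\ x\ge0\},\qquad\qquad \text{(LD)}\quad \max\{yb: yA+s=c,\ s\ge0\},
\]
in which \(A\) is an \(m\times n\) matrix of rank \(m\). Throughout, (LD) has a feasible point with \(s>0\). A right-hand side is *admissible* if \(b=Ax\) for some \(x>0\). Norms are Euclidean or spectral, \(e\) is the vector of ones, and \(e_j\) is the \(j\)th unit vector.

Let \(b\) be admissible, let \(\omega>0\), and put \(\Omega=\operatorname{diag}(\omega)\). The *omega central path* consists of the feasible points \(x(\mu,b,\omega)\) that minimize \(cx-\mu\sum_i\omega_i\ln x_i\), for \(\mu>0\). Its limit as \(\mu\to0^+\) is the *omega analytic center solution* \(x^*(b,\omega)\). Let \(B=B(b)\) index the variables that are positive in some optimal solution, and let \(N\) index the others. Then \(x^*(b,\omega)\) is the only optimal solution with support \(B\) for which
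\[
(\omega_i/x_i)_{i\in B}\in\operatorname{row}(A_B). \tag{1}
\]
The *limiting derivative* is \(\lim_{\mu\to0^+}dx(\mu,b,\omega)/d\mu\), which exists by [1,5]. The *marginal derivatives* are the one-sided derivatives of \(x^*(b,\omega)\) with respect to \(b\) [7].

Call an admissible \(b\) *regular* if \(A_B\) has rank \(m\). Every admissible \(b\) outside finitely many hyperplanes is regular, and every admissible \(b\) is regular when \(c=0\). Near a regular \(b\) the set \(B\) is constant, and implicit differentiation of (1) gives the Jacobian of \(x^*\) with respect to \(b\):
\[
J(b,\omega)=DA^T(ADA^T)^{-1},\qquad D=\operatorname{diag}\big(x_i^*(b,\omega)^2/\omega_i\big). \tag{2}
\]
We measure its size by
\[
\chi(b,\omega)=\|J(b,\omega)A\|,\qquad \chi(\omega)=\sup\{\chi(b,\omega): b\text{ regular}\}.
\]
These numbers are unchanged by row operations on \((A,b)\), and \(\chi(b,\omega)=\|J(b,\omega)\|\) when the rows of \(A\) are orthonormal. For any right inverse \(J\) of \(A\), the matrix \(JA\) is the projection onto \(\operatorname{col}(J)\) along \(\operatorname{null}(A)\). Hence
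\[
\|JA\|=\|J(AA^T)^{1/2}\|=\max\{\sec\angle(v,\operatorname{row}(A)): 0\ne v\in\operatorname{col}(J)\}\ge1. \tag{3}
\]

Stewart [11] and Todd [12] showed that the matrices \(DA^T(ADA^T)^{-1}A\) are bounded over all positive diagonal \(D\). The supremum was characterized in [10,14], the bound was extended in [4], and the supremum governs the running time of the algorithm of Vavasis and Ye [13]. Holder, Sturm and Zhang [7] proved that the marginal derivatives are uniformly bounded. Holder and Caron [6] proved that, for fixed \(b\), the limiting and marginal derivatives are bounded over \(\{\omega>0:\|\omega\|=1\}\).

The two halves of the argument in [6] give bounds of different kinds. The proof of Lemma 1 there bounds each \(N\)-component of the limiting derivative by \(2n\) times its value for \(\omega=e\). The \(B\)-components are bounded through Stewart's supremum, which makes no reference to the unweighted path. This raises the question of whether the whole derivative can be bounded by a moderate multiple of the unweighted one. Stewart's supremum is well known to be exponentially large for some matrices, but that fact alone does not separate the weighted derivatives from the unweighted ones. Deza et al. [3] changed the shape of a central path drastically by repeating constraints, which amounts to using exponentially large weights. We are not aware of an earlier exponential separation for weights of bounded ratio.

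In Section 2, the question is answered negatively, even for weights arbitrarily close to equal, and even when the unweighted derivatives are small for every right-hand side. In Section 3, the hypothesis \(\chi(e)\le K\) is shown to give a dimension-free bound on \(\chi(\omega)\) exactly when the allowed ratio of the weights is less than \((K+1)/(K-1)\). In Section 4, we fix a regular \(b\). There the threshold disappears, and the growth is governed by \(\|\omega-e\|\).

Our polytopes are chains in the style of Klee and Minty [8]. The pattern of bounded, linear and exponential growth is known for resolvents of matrices (see Davies and Simon [2]), and we use their estimate for one upper bound. The main task in the constructions is to realize this pattern with analytic centers while controlling the unweighted center for all \(b\) at once.

## 2. The limiting and marginal derivatives for nearly equal weights

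The first lemma converts marginal derivatives into limiting derivatives. It is a simple case of a device from [7] that is also used in [6].

**Lemma 1.** *Let \(c=0\), let \(b\) be admissible, and let \(\delta b\in\mathbb R^m\). With weights \((\omega,1)\), the limiting derivative for*
\[
\min\{\xi: Ax-\xi\,\delta b=b,\ x\ge0,\ \xi\ge0\}
\]
*is \((J(b,\omega)\delta b,\,1)\).*

**Proof.** The function \(V(\xi)=\sum_i\omega_i\ln x_i^*(b+\xi\delta b,\omega)\) is smooth and concave near \(0\). On the central path, \(x=x^*(b+\xi\delta b,\omega)\), and \(\xi\) minimizes \(\xi-\mu\ln\xi-\mu V(\xi)\). The optimality condition is \(\xi(1-\mu V'(\xi))=\mu\). By the implicit function theorem it has a smooth solution with \(\xi(0)=0\) and \(\xi'(0)=1\). This solution is positive for small \(\mu>0\), so it is the minimizer. The chain rule gives the result. \(\square\)

Let \(S\) be the shift matrix, with ones immediately below the diagonal and zeros elsewhere. For \(\gamma>0\) and \(b>0\), consider the polytope
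\[
(I+\gamma S)u+z=b,\qquad u,z\in\mathbb R^m_+ . \tag{4}
\]
Take \(c=0\), and give each \(u_j\) the weight \(\rho\) and each \(z_j\) the weight \(1\). At the center \((u,z)\), define
\[
\sigma_j=\frac{z_{j+1}}{z_{j+1}+\gamma z_j},\qquad h_{j+1}=(1-\sigma_j)^2\qquad(1\le j<m),
\]
and put \(\sigma_m=1\) and \(h_1=0\). Let \(H\) be the upper bidiagonal matrix with \(H_{jj}=\sigma_j^2\) and \(H_{j-1,j}=h_j/\gamma\). Note that \(\|H\|\le1+1/\gamma\).

**Lemma 2.** *Every \(z>0\) occurs at the center of (4) for some \(b>0\). The derivative \((\delta u,\delta z)\) of the center in the direction \(\delta b\) satisfies*
\[
\delta u=\rho H\delta z,\qquad M\delta z=\delta b,\qquad\text{where } M=I+\rho(I+\gamma S)H.
\]
*The matrix \(M\) is tridiagonal, with*
\[
M_{j-1,j}=\rho h_j/\gamma,\qquad M_{jj}=1+\rho\sigma_j^2+\rho h_j,\qquad M_{j+1,j}=\rho\gamma\sigma_j^2, \tag{5}
\]
*and \(0<\det M\le\prod_jM_{jj}\).*

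**Proof.** Condition (1) reads
\[
\rho/u_j=1/z_j+\gamma/z_{j+1}, \tag{6}
\]
with the last term omitted for \(j=m\). Given \(z>0\), define \(u\) by (6) and \(b\) by (4). This proves the first assertion. Differentiating (6) and (4) gives the two equations, and multiplying out gives (5). With \(Z=\operatorname{diag}(z)\), we have
\[
MZ^2=Z^2+(I+\gamma S)\operatorname{diag}(u_j^2/\rho)(I+\gamma S)^T .
\]
This matrix is positive definite, so the last assertion follows from Hadamard's inequality. \(\square\)

When \(b_j\) increases rapidly with \(j\), the matrix \(H\) is close to \(I\). A perturbation is then multiplied by about \(-\gamma\rho/(1+\rho)\) in passing from one equation to the next. For \(\gamma=2\), this factor has modulus one precisely when the weights are equal. The next lemma shows that no other right-hand side produces faster growth.

**Lemma 3.** *Let \(\gamma=2\), \(1\le\rho\le2\), and \(R=2\rho/(1+\rho)\).*

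*(a) For all \(b>0\) and all \(i,j\), we have \(|\partial z_i/\partial b_j|\le R^{m-1}\) and \(|\partial u_i/\partial b_j|\le\rho R^{m-1}\).*

*(b) If \(b_j=(8m)^j\) for all \(j\), then \(|\partial z_m/\partial b_1|\ge R^m/30\).*

**Proof.** (a) Let \(\widetilde M\) be \(M\) with its off-diagonal entries negated. Then \(|\delta b|\ge\widetilde M|\delta z|\) componentwise. Fix \(i\), and for \(0\le j\le m+1\) put
\[
f_j=R^{\,i-j}\quad(j\le i),\qquad f_j=\tfrac12R^{\,i+1-j}\quad(j>i).
\]
By (5), the row vector \(f=(f_1,\dots,f_m)\) satisfies
\[
(f\widetilde M)_j\ge f_j+\rho\sigma_j^2(f_j-2f_{j+1})+\rho h_j\big(f_j-\tfrac12f_{j-1}\big).
\]
The last term is nonnegative, because \(f_{j-1}/f_j\in\{R,2\}\) and \(R<2\). For \(j\ne i\) we have \(f_{j+1}=f_j/R\). Since \(\rho(1-2/R)=-1\), the first two terms then sum to \(f_j(1-\sigma_j^2)\ge0\). For \(j=i\) they sum to \(1\). Consequently,
\[
|\delta z_i|\le f\widetilde M|\delta z|\le\sum_jf_j|\delta b_j|\le R^{m-1}\sum_j|\delta b_j| .
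\]
The bound for \(u\) follows because \(H\) is nonnegative and its row sums are at most \(1\).

(b) By (6), \(u_j\le2z_j\), and by (4), \(u_j,z_j\le b_j\). Thus, for \(j<m\),
\[
3z_{j+1}\ge u_{j+1}+z_{j+1}=b_{j+1}-2u_j\ge(8m-2)b_j\ge6mz_j .
\]
It follows that \(1/\sigma_j\le1+1/m\) and \(h_{j+1}\le m^{-2}\). Hence \(M_{11}\le1+\rho\), and \(M_{jj}\le(1+\rho)(1+m^{-2})\) for \(j>1\). Cramer's rule and Lemma 2 give
\[
|(M^{-1})_{m1}|=\frac{\prod_{j<m}2\rho\sigma_j^2}{\det M}
\ge\frac{(2\rho)^{m-1}}{(1+\rho)^m}\exp\Big(-(m-1)\Big(\frac2m+\frac1{m^2}\Big)\Big)
\ge\frac{R^m}{2\rho\exp(2)} .
\]
Finally, \(2\rho\exp(2)<30\). \(\square\)

We can now state the example.

**Theorem 1.** *Consider the program*
\[
\min\{\xi:(I+2S)u+z+\xi e_1=b,\ u\ge0,\ z\ge0,\ \xi\ge0\},
\]
*which has \(m\) equations and \(2m+1\) variables.*

*(a) For \(\omega=e\) and every admissible \(b\), all components of the limiting derivative and all marginal derivatives \(\partial x_i^*/\partial b_j\) lie in \([-1,1]\).*

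*(b) Raise the weights of \(u_1,\dots,u_m\) to \(\rho\in(1,2]\), and put \(R=2\rho/(1+\rho)>1\). At \(b_j=(8m)^j\), both \(\partial z_m^*/\partial b_1\) and the \(z_m\)-component of the limiting derivative have modulus at least \(R^m/30\). At every admissible \(b\), the quantities listed in (a) have modulus at most \(2R^{m-1}\).*

**Proof.** The admissible right-hand sides are the positive vectors. For each of them, the optimal face is (4) with \(\gamma=2\) and \(\xi=0\). By Lemma 1 with \(\delta b=-e_1\), the limiting derivative is \((-\partial u/\partial b_1,-\partial z/\partial b_1,1)\). Both parts now follow from Lemma 3. \(\square\)

Normalizing the weights as in [6] does not affect the marginal derivatives, and it divides the limiting derivative by \(\|\omega\|\le\sqrt{5m+1}\). The separation therefore persists. The constraint matrix itself is well conditioned, since its singular values lie in \([1,\sqrt{11}]\).

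## 3. The marginal derivatives over all right-hand sides

For \(K>1\) and \(\kappa>1\), let \(F_m(K,\kappa)\) be the supremum of \(\chi(\omega)\) over all programs with \(m\) equations and \(\chi(e)\le K\), and over all weights with \(\max_i\omega_i\le\kappa\min_i\omega_i\). The number of variables and the cost vector are unrestricted. We use the notation
\[
\kappa_c=\frac{K+1}{K-1},\qquad q=\frac{\kappa}{\kappa_c},\qquad \theta=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\arccos\frac1K,\qquad \varphi=\arcsin\theta,
\]
and
\[
Q=\frac{\theta K^2-1}{K(1-\theta)}=1+\frac{(K+1)^2}{2K}(q-1).
\]
The conditions \(\kappa<\kappa_c\), \(\theta K<1\) and \(\alpha+\varphi<\pi/2\) are equivalent.

The upper bounds rest on the fact that a change of weights can be traded for a change of right-hand side.

**Lemma 4.** *Let \(b\) be regular, and put \(x=x^*(b,\omega)\), \(x'=\Omega^{-1}x\) and \(b'=Ax'\). Then \(b'\) is regular, \(x^*(b',e)=x'\), and*
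\[
J(b,\omega)=\Omega J(A\Omega J)^{-1},\qquad\text{where } J=J(b',e).
\]

**Proof.** Write \(b=Ax^0\) with \(x^0>0\). For small \(\varepsilon>0\), the vector \(x'+\varepsilon(x^0-x)\) is positive, so \(b'\) is admissible. A dual solution strictly complementary to \(x\) is also strictly complementary to \(x'\). Hence \(x'\) is optimal for \(b'\), and \(B(b')=B(b)\). Since \(1/x_i'=\omega_i/x_i\) on \(B\), condition (1) gives \(x'=x^*(b',e)\). Finally, \(x_i^2/\omega_i=\omega_i(x_i')^2\), and the formula follows from (2). \(\square\)

We also need the following resolvent estimate.

**Lemma 5** (Davies and Simon [2, Theorem 1]). *If \(W\) is an \(m\times m\) matrix, \(|\zeta|\ge\|W\|\), and \(\zeta\) is not an eigenvalue of \(W\), then*
\[
\|(\zeta I-W)^{-1}\|\le\frac{\cot(\pi/(4m))}{\operatorname{dist}(\zeta,\operatorname{spec}W)}\le\frac{2m}{\operatorname{dist}(\zeta,\operatorname{spec}W)} .
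\]

Part (a) of the next lemma uses the angle form of the Kantorovich inequality. Part (b) uses a Blaschke product, a standard tool for bounding inverses (see [9]).

**Lemma 6.** *Let \(A\) have orthonormal rows, and let \(D\ge0\) be diagonal with \(ADA^T\) nonsingular. Suppose \(J=DA^T(ADA^T)^{-1}\) has norm at most \(K\). Let \(T\) be a positive diagonal matrix whose diagonal entries have ratio at most \(\kappa\), and put \(J_T=TJ(ATJ)^{-1}\).*

*(a) If \(\kappa<\kappa_c\), then \(\|J_T\|\le\sec(\alpha+\varphi)\).*

*(b) If \(\kappa\ge\kappa_c\), then \(\|J_T\|\le2K\kappa_c\,mQ^m\).*

**Proof.** Multiplying \(T\) by a scalar does not change \(J_T\), so we may assume \(T=I+\theta\Delta\) with \(\|\Delta\|\le1\).

(a) By (3), each nonzero \(v\in\operatorname{col}(J)\) makes an angle of at most \(\alpha\) with \(\operatorname{row}(A)\). Since \(\|Tv-v\|\le\theta\|v\|\), the angle between \(v\) and \(Tv\) is at most \(\varphi\). As \(\operatorname{col}(J_T)=T\operatorname{col}(J)\), the bound follows from (3).

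(b) Put \(W=-A\Delta J/K\), so that \(\|W\|\le1\). We have
\[
A\Delta J=(A\Delta DA^T)(ADA^T)^{-1},\qquad -ADA^T\preceq A\Delta DA^T\preceq ADA^T .
\]
Therefore the eigenvalues \(\lambda_1,\dots,\lambda_m\) of \(W\) are real and lie in \([-1/K,1/K]\). The matrix function
\[
(\zeta I-W)^{-1}\prod_i\frac{\zeta-\lambda_i}{1-\lambda_i\zeta}=\frac{\operatorname{adj}(\zeta I-W)}{\prod_i(1-\lambda_i\zeta)}
\]
is holomorphic for \(|\zeta|<K\). On the unit circle, Lemma 5 bounds its norm by \(2mK/(K-1)\). By the maximum principle, the same bound holds at \(\zeta_0=1/(\theta K)\in(1/K,1]\).

The quotient \((1-\lambda\zeta_0)/(\zeta_0-\lambda)\) is positive and nondecreasing for \(\lambda\in[-1/K,1/K]\), and it equals \(Q\) at \(\lambda=1/K\). Hence
\[
\|(\zeta_0I-W)^{-1}\|\le\frac{2mK}{K-1}\,Q^m .
\]
Since \(ATJ=\theta K(\zeta_0I-W)\) and \(\|TJ\|\le(1+\theta)K\), we obtain
\[
\|J_T\|\le(1+1/\theta)\,\|(\zeta_0I-W)^{-1}\|.
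\]
The inequality \(1/\theta\le K\) completes the proof. \(\square\)

For the lower bounds we modify (4) by splitting each \(z_j\) into many copies.

**Lemma 7.** *If \(r,t>0\) and \(\arctan r+\arctan t\le\alpha\), then*
\[
F_m(K,\kappa)\ge\sqrt{1+\kappa^2t^2}\;\big\|(I+\kappa rtS)^{-1}(I+r^2SS^T)^{1/2}\big\| . \tag{7}
\]

**Proof.** By continuity, we may assume \(\arctan r+\arctan t<\alpha\). For a positive integer \(p\), put \(a=1/(tp)\) and \(\gamma=rtp\). Let \(E:\mathbb R^m\to\mathbb R^{pm}\) be the isometry \(Ez=p^{-1/2}(z,\dots,z)\). Take
\[
A=[\,aI+rS,\ \ E^T\,],\qquad c=0 .
\]
The admissible right-hand sides are the positive vectors. Give the first \(m\) variables a common weight \(\nu\), and give the others the weight \(1\).

By symmetry, the center has the form \((u/a,Ez)\). On such points the constraints are (4), and the weighted sum of logarithms is \(\nu\sum\ln u_j+p\sum\ln z_j\) plus a constant. So \((u,z)\) is the center of (4) for \(\rho=\nu/p\), and Lemma 2 gives
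\[
J(b,\omega)=\begin{pmatrix}\nu tH\\E\end{pmatrix}\Big(I+\frac\nu pH+\nu rtSH\Big)^{-1}. \tag{8}
\]

First let \(\nu=1\), and let \(b>0\) be arbitrary. A nonzero vector in \(\operatorname{col}(J)\) has the form \((tHw,Ew)\). Its angle with \((0,Ew)\) is at most \(\arctan(t+t/\gamma)\). In turn, the angle between \((0,Ew)\) and
\[
A^Tw=((aI+rS)^Tw,\ Ew)\in\operatorname{row}(A)
\]
is at most \(\arctan(r+a)\). For all large \(p\), these two bounds sum to at most \(\alpha\), regardless of \(b\) and \(m\). By (3), \(\chi(e)\le K\).

Now let \(\nu=\kappa\). By Lemma 2, we can choose \(b\) so that \(z_j=\lambda^j\). As \(\lambda\to\infty\), we have \(H\to I\), so (3) and (8) yield
\[
\chi(\omega)\ge\sqrt{1+\kappa^2t^2}\;\big\|\big((1+\kappa/p)I+\kappa rtS\big)^{-1}(AA^T)^{1/2}\big\| . \tag{9}
\]
Here \(AA^T=I+(aI+rS)(aI+rS)^T\). Letting \(p\to\infty\) proves (7). \(\square\)

Together, these lemmas determine the threshold for every \(K>1\).

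**Theorem 2.** *Let \(K>1\), \(\kappa>1\) and \(\kappa_c=(K+1)/(K-1)\).*

*(a) If \(\kappa<\kappa_c\), then \(F_m(K,\kappa)\le\sec(\alpha+\varphi)\) for all \(m\). If in addition \(\kappa(K^2-1)>1\), which holds whenever \(K\ge\sqrt2\), then*
\[
\lim_{m\to\infty}F_m(K,\kappa)=\sec(\alpha+\varphi).
\]

*(b) If \(\kappa=\kappa_c\), then \(m/2\le F_m(K,\kappa)\le2K\kappa_c\,m\).*

*(c) If \(\kappa>\kappa_c\), then \((\kappa/\kappa_c)^m\le F_m(K,\kappa)\le2K\kappa_c\,mQ^m\).*

**Proof.** For the upper bounds, orthonormalize the rows of \(A\) and apply Lemmas 4 and 6 with \(T=\Omega\). In case (b), \(Q=1\).

For the lower bounds in (b) and (c), take \(r=t=\tan(\alpha/2)\) in Lemma 7. Then \(t^2=1/\kappa_c<1\), so \(\kappa rt=q\) and \(\sqrt{1+\kappa^2t^2}\ge\kappa t^2=q\). Since \(I+r^2SS^T\succeq I\), inequality (7) gives
\[
F_m(K,\kappa)\ge q\,\|(I+qS)^{-1}\| .
\]
The inverse is lower triangular, with entries \((-q)^{i-j}\) for \(i\ge j\). Its \((m,1)\) entry proves (c). For \(q=1\), its Rayleigh quotient at the vector \(w\) with \(w_j=(-1)^j\) is \((m+1)/2\), which proves (b).

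For the limit in (a), take \(t=\kappa^{-1/2}\). The additional hypothesis says that \(t<\tan\alpha\), so we may take \(r=\tan(\alpha-\arctan t)>0\). Since \(\arctan\sqrt\kappa-\arctan(1/\sqrt\kappa)=\varphi\), we have
\[
\arctan(\kappa t)+\arctan r=\alpha+\varphi<\pi/2 .
\]
In particular, \(g=\kappa rt<1\). The same vector \(w\) satisfies \(\|w\|^2=m\) and
\[
\|(I+r^2SS^T)^{-1/2}(I+gS)w\|^2=1+(m-1)\frac{(1-g)^2}{1+r^2}.
\]
Therefore (7) gives
\[
\liminf_{m\to\infty}F_m(K,\kappa)\ge\frac{\sqrt{(1+\kappa^2t^2)(1+r^2)}}{1-\kappa rt}=\sec(\alpha+\varphi).\qquad\square
\]

The growth in (c) is also exponential in the number of variables. To see this, take \(r=t\) slightly below \(\tan(\alpha/2)\), with \(\kappa t^2>1\). Then fix \(p\), independently of \(m\), so that \(\chi(e)\le K\) and \(\kappa t^2>1+\kappa/p\). The right-hand side of (9) grows geometrically in \(m\), while \(n=(p+1)m\).

## 4. The marginal derivatives at a fixed right-hand side

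We now assume only that \(\chi(b,e)\le K\) at the right-hand side of interest. Lemma 4 no longer helps, because it changes \(b\). Instead, we must estimate how far the weights move the center. We do so with the usual orthogonality argument, as in the proof of [6, Lemma 1].

**Lemma 8.** *Let \(b\) be regular, let \(K>1\), and suppose \(\chi(b,e)\le K\). If \(\omega\ge e/2\), then*
\[
\chi(b,\omega)\le3K\exp\big(20K^2\|\omega-e\|^2\big).
\]

**Proof.** Assume that the rows of \(A\) are orthonormal. For \(i\in B\), put
\[
f_i=\frac{x_i^*(b,\omega)}{x_i^*(b,e)},\qquad g_i=\frac{\omega_i}{f_i},\qquad \tau_i=\ln\frac{f_i}{g_i},
\]
and put \(\tau_i=0\) for \(i\in N\). Changing the weights from \(e\) to \(\omega\) multiplies the matrix \(D\) in (2) by \(T=\operatorname{diag}(\exp\tau_i)\).

The difference of the two centers lies in \(\operatorname{null}(A_B)\), so (1) gives \(\sum_{i\in B}(f_i-1)(g_i-1)=0\). Because \(f_ig_i=\omega_i\), this can be written as
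\[
\sum_{i\in B}(\sqrt{\omega_i}-1)^2=\sum_{i\in B}(\sqrt{f_i}-\sqrt{g_i})^2=\sum_{i\in B}4\sqrt{\omega_i}\,\sinh^2(\tau_i/4).
\]
Using \(\omega_i\ge1/2\) and \(|\sinh s|\ge|s|\), we obtain
\[
\|\tau\|^2\le\frac{4\sqrt2}{(1+1/\sqrt2)^2}\,\|\omega-e\|^2\le2\|\omega-e\|^2 . \tag{10}
\]

Factor \(T=T_1T_2\) into diagonal matrices, where \(T_1\) keeps the entries with \(|\tau_i|\le1/(2K)\), \(T_2\) keeps the other entries, and all remaining diagonal entries are \(1\). Let \(D\) be the matrix in (2) for the weights \(e\), and put \(D_1=T_1D\) and \(J_1=D_1A^T(AD_1A^T)^{-1}\). Lemma 6(a) applies to \(T_1\) with \(\kappa=\exp(1/K)\), for which \(\theta=\tanh(1/(2K))\le1/(2K)\). Here
\[
\cos(\alpha+\varphi)\ge\frac{\sqrt3}{2K}-\frac1{2K}\ge\frac1{3K},
\]
so \(\|J_1\|\le3K\).

Next, \(J(b,\omega)=T_2J_1Y^{-1}\), where \(Y=I+A(T_2-I)J_1\). Let \(L\) be the sum of those \(|\tau_i|\) that exceed \(1/(2K)\). Then \(L\le2K\|\tau\|^2\) and \(\|T_2\|\le\exp L\).

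The ordered singular values satisfy \(s_j(Y)\le1+3Ks_j(T_2-I)\). Bernoulli's inequality gives \(1+3K|\exp\tau_i-1|\le\exp(3K|\tau_i|)\). Hence the product of the \(m-1\) largest singular values of \(Y\) is at most \(\exp(3KL)\).

By the Cauchy–Binet formula,
\[
\det Y=\det(AT_2D_1A^T)/\det(AD_1A^T)
\]
is a convex combination of products of \(m\) diagonal entries of \(T_2\) with distinct indices. So \(\det Y\ge\exp(-L)\), and thus \(\|Y^{-1}\|\le\exp((3K+1)L)\). Altogether,
\[
\chi(b,\omega)\le3K\exp\big((3K+2)L\big)\le3K\exp\big(10K^2\|\tau\|^2\big),
\]
and (10) finishes the proof. \(\square\)

The lower bounds come from linking \(d\) copies of one polytope at increasing scales. In the next lemma, \(I\) and \(S\) have order \(d\) when they appear in a Kronecker product.

**Lemma 9.** *Let \(A_0\) have full row rank, and suppose \(\{x\ge0:A_0x=b_0\}\) is bounded and contains a positive point. Let \(J_0\) be the Jacobian (2) of its center for the weights \(\omega_0\). For a matrix \(C\) of the same size as \(A_0\), put*
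\[
A=I\otimes A_0+S\otimes C,\qquad c=0,\qquad b^\lambda=(\lambda b_0,\dots,\lambda^db_0),\qquad \omega=(\omega_0,\dots,\omega_0).
\]
*Then \(b^\lambda\) is regular for large \(\lambda\), and*
\[
\lim_{\lambda\to\infty}J(b^\lambda,\omega)=(I\otimes J_0)(I+S\otimes CJ_0)^{-1}.
\]
*The \((d,1)\) block of this limit is \(J_0(-CJ_0)^{d-1}\).*

**Proof.** By block triangularity, \(A\) has full row rank and no nonzero nonnegative null vector. So (LD) is strictly feasible, by Gordan's theorem.

Divide the \(j\)th block of variables and the \(j\)th block of equations by \(\lambda^j\). The barrier changes by a constant, the matrix becomes \(I\otimes A_0+\lambda^{-1}S\otimes C\), and the right-hand side becomes \((b_0,\dots,b_0)\). Apply the implicit function theorem to the centering equations at \(\lambda^{-1}=0\). It shows that the scaled center exists for large \(\lambda\) and tends to \(d\) copies of the center of the block.

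Let \(\widetilde D\) and \(D_0\) be the diagonal matrices in (2) for the scaled system and for the block. Dividing the \(j\)th block column of \(DA^T\) by \(\lambda^{2j}\) gives
\[
Y=\widetilde D\,(I\otimes A_0^T+\lambda^{-2}S^T\otimes C^T)\ \longrightarrow\ I\otimes D_0A_0^T=(I\otimes J_0)(I\otimes A_0D_0A_0^T).
\]
Now \(J(b^\lambda,\omega)=Y(AY)^{-1}\), and \(A(I\otimes J_0)=I+S\otimes CJ_0\) is invertible. Passing to the limit proves the formula, and expanding the inverse gives its \((d,1)\) block. \(\square\)

Let \(G(K,\beta)\) be the supremum of \(\chi(b,\omega)\) over programs of all sizes, regular \(b\) with \(\chi(b,e)\le K\), and weights with \(\omega\ge e/2\) and \(\|\omega-e\|\le\beta\). Recall from (3) that \(1\) is the smallest possible value of \(\chi(b,e)\).

**Theorem 3.** *(a) For \(K\ge3\) and \(\beta\ge0\),*
\[
\tfrac12\exp\big(K^2\beta^2/20\big)\le G(K,\beta)\le3K\exp\big(20K^2\beta^2\big).
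\]

*(b) For each \(\eta\in(0,1/2]\) there is an integer \(l\) with the following property. For every \(d\ge1\), there are a program with \(n=ld\) variables, a regular \(b\), and weights \(\omega\in[1-\eta,1+\eta]^n\) such that*
\[
\chi(b,e)\le1+\eta\qquad\text{and}\qquad\chi(b,\omega)\ge2^d .
\]

**Proof.** (a) The upper bound is Lemma 8. For the lower bound, put \(d=\lfloor2K^2\beta^2/9\rfloor\). If \(d=0\), the claim follows from \(G\ge1\). Otherwise, apply Lemma 9 with
\[
A_0=(1,1)/\sqrt2,\qquad b_0=1,\qquad C=a(1,-1)/\sqrt2,\qquad a=0.9K .
\]
Then \(AA^T=I+a^2SS^T\). For \(\omega_0=(1+\varepsilon,1-\varepsilon)^T\), we have \(J_0=\omega_0/\sqrt2\) and \(CJ_0=a\varepsilon\).

Taking \(\varepsilon=0\) shows that \(\lim_\lambda\chi(b^\lambda,e)\le\sqrt{1+a^2}<K\). Taking \(\varepsilon=3/(2K)\le1/2\) gives \(\omega\ge e/2\), \(\|\omega-e\|^2=2d\varepsilon^2\le\beta^2\), and \(a\varepsilon=1.35\). Since \(AA^T\succeq I\) and \(\|J_0\|\ge1\),
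\[
G(K,\beta)\ge1.35^{\,d-1}\ge1.35^{\,2K^2\beta^2/9-2}\ge\tfrac12\exp(K^2\beta^2/20).
\]

(b) For an integer \(k\ge2\), divide \(l=2k^3+k^2+1\) coordinates into three groups of sizes \(1\), \(k^3\) and \(k^3+k^2\). We write a vector that is constant on each group as a triple. The vector \(\ell=(k^2,1,-1)\) is orthogonal to \(e\). Let the rows of \(A_0\) be an orthonormal basis of \(\ell^\perp\), and put \(b_0=A_0e\). The block is then a line segment. By (1), its unweighted center is \(e\), so its unweighted Jacobian is \(A_0^T\), which has norm \(1\).

For \(\omega_0=(1,\,1+2/k,\,1-1/k)\), the center is \(x=e+\ell/k\). Indeed, the componentwise quotient
\[
\omega_0/x=\Big(\frac1{k+1},\ \frac{k+2}{k+1},\ 1\Big)
\]
is orthogonal to \(\ell\). At this center,
\[
D_0^{-1}=\operatorname{diag}\Big(\frac1{(k+1)^2},\ \frac{k(k+2)}{(k+1)^2},\ \frac k{k-1}\Big),\qquad
J_0A_0=I-\frac{\ell\ell^TD_0^{-1}}{\ell^TD_0^{-1}\ell}.
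\]
As \(k\to\infty\), we have \(\|\ell\|\sim k^2\), \(\|D_0^{-1}\ell\|\sim\sqrt{2k^3}\), and \(\ell^TD_0^{-1}\ell\sim2k^3\). Hence \(\|J_0\|\to\infty\).

Choose \(r\in(0,1/2)\) with \((1+r)/(1-r)<1+\eta\). Then fix \(k\ge2/\eta\) so that \(\|J_0\|\ge3/r\). Take unit vectors \(v,w\) with \(J_0w=\|J_0\|v\), and apply Lemma 9 with \(C=rwv^T\). The singular values of \(A\) lie in \([1-r,1+r]\). For equal weights this gives
\[
\lim_{\lambda\to\infty}\chi(b^\lambda,e)\le\frac{1+r}{1-r}<1+\eta .
\]
For the weights \(\omega\), we have \(CJ_0w=r\|J_0\|w\), and so
\[
\lim_{\lambda\to\infty}\chi(b^\lambda,\omega)\ge(1-r)\|J_0\|\,(r\|J_0\|)^{d-1}\ge3^d .
\]
Any sufficiently large \(\lambda\) has the required properties. \(\square\)

The weights in Theorem 3(b) satisfy \(\|\omega-e\|^2\le\eta^2n\), so by Lemma 8 the growth there cannot be faster than exponential in \(n\). The programs constructed for Theorems 2 and 3 have \(c=0\). Lemma 1, applied in the direction of greatest weighted sensitivity, therefore carries their separations over to limiting derivatives at the cost of one variable. We have not determined the exact base of the exponential in Theorem 2(c) or the best constants in Theorem 3(a).
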